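# Every Player Either Plays Independently or Strictly Gains from Correlation: A Sharp Dichotomy for Multiplayer Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player game one can efficiently find either an approximate Nash equilibrium or a *strong* coarse correlated equilibrium, in which every deviation is strictly harmful. This is known to fail with three players. We show that it holds for any fixed number of players once it is read player by player. In an *$(\epsilon,\delta)$-split equilibrium*, each player either plays independently of everyone else and $\epsilon$-best responds, or follows a mediator and would lose at least $\delta$ by deviating. For $p$-player concave games with utilities in $[0,1]$ and any fixed $p\ge2$, we compute one with $\delta=(\epsilon/10)^p$ in time polynomial in the input size and $\log(1/\epsilon)$. We also prove that $\delta=(60\epsilon)^p$ is PPAD-hard. The optimal exponent is therefore exactly the number of players. For two-player concave games, this improves the known strength $\Omega(\epsilon^6)$ to the optimal $\Theta(\epsilon^2)$. In explicit normal-form games, the exponent must still grow at least logarithmically in $p$. Finally, uncoupled optimistic gradient dynamics with clairvoyant predictions spend almost all of their time in split equilibria, up to a small rounding.

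## 1 Introduction

A mediator makes equilibrium computation easy. Nash equilibria (NE) are PPAD-hard to approximate [DGP09, CDT09], whereas *coarse correlated equilibria* (CCE) [MV78] can be computed in polynomial time [PR08] and arise from no-regret learning. However, a CCE only promises that nobody is harmed by following the mediator. A player who gains nothing has no reason to keep listening, and if she stops, the incentives of the others can collapse. Section 4 gives an example.

Anagnostides, Farina, Panageas and Sandholm [AFPS22] found that two players can always avoid this weakness. In a bimatrix game, optimistic mirror descent either reaches an $\epsilon$-NE, which needs no mediator, or produces an $\Omega(\epsilon^6)$-*strong* CCE, in which both players strictly prefer the mediator to every deviation. Anagnostides, Farina, Sandholm and Zhang [AFSZ25, Theorem 1.12] obtained the same alternative in two-player smooth concave games, in time polynomial in $\log(1/\epsilon)$. Both papers observe that a third player who ignores the others destroys the result, and [AFPS22] ask which multiplayer games admit it.

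The player in that counterexample has no use for a mediator, and could simply be left alone. This suggests a different question.

> *Can one always find an equilibrium in which the mediator talks only to players who strictly gain from listening? How large a gain can be guaranteed?*

### 1.1 Our Contributions

We call a distribution of play an *$(\epsilon,\delta)$-split equilibrium* if every player is of one of two kinds (Definition 2.1). A *member* has regret at most $-\delta$, so she would follow the mediator even for a fee of $\delta$. An *outsider* uses one fixed strategy and has regret at most $\epsilon$. With two players, this is precisely the alternative between an $\epsilon$-NE and a $\delta$-strong CCE.

**Theorem 1.1** (Abridged; full versions in Theorems 3.2 and 3.4). *Fix $p\ge2$ and let $0<\epsilon\le1/60$. In $p$-player concave games with utilities in $[0,1]$:*

- *an $(\epsilon,(\epsilon/10)^p)$-split equilibrium can be computed in time polynomial in the input size and $\log(1/\epsilon)$;*
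- *computing an $(\epsilon,(60\epsilon)^p)$-split equilibrium is PPAD-hard.*

The guaranteed strength does not depend on the dimension or on any smoothness parameter. The hard games, in contrast, are smooth, and each utility is linear in the player's own strategy.

The lower bound rests on the observation that *membership forces precision*. A member must have negative regret. If she can gain little in one part of the game, she must therefore best respond almost exactly in the rest. We use her precision to cap the gain of the next player at a still smaller scale, which costs a factor of order $\epsilon$ per player.

We prove three further results.

- In explicit normal-form games, every exponent below $\lfloor\log_2(p+1)\rfloor$ is PPAD-hard (Theorem 3.5). We do not close the gap between this bound and $p$ for that subclass.
- Split equilibria of strength $\mathrm{poly}(\epsilon)$ arise from uncoupled learning in every smooth concave game with a fixed number of players (Theorem 3.6). This result uses more accurate predictions than [AFPS22], and its exponent is far from optimal.
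- The original alternative, in which all players fall on the same side, is tractable exactly on acyclic interaction graphs and directed cycles, unless PPAD $\subseteq$ FP (Corollary 3.7).

### 1.2 Further Related Work

**Strict equilibria and the Minty condition.** For many players, [APFS22] and [AFSZ25, Theorem 1.7] find either an approximate NE or a distribution whose *sum* of regrets is negative. Such a distribution need not be a CCE. The ellipsoid approach of [AFSZ25] is extended to set-valued operators in [SFJ26], which also revisits the two-player application. The question of when correlation can improve on a given NE is studied in [RSY26].

**Duality.** Reading dual multipliers as strategies goes back to Hart and Schmeidler [HS89], and using them to shrink a game is Myerson's dual reduction [Mye97]. We recover a distribution from ellipsoid cuts as in [PR08, NOR10]. The idea of obtaining a *strict* cut from an improving step is due to [AFSZ25]. Our additions are a recursion on the players with small multipliers, and a cut in which just one player moves, all the way to a best response.

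**Learning and hardness.** Constant regret is now attainable in general games [LFO26, ALM26], but a constant upper bound does not make regret negative. Like [AFPS22], we exploit the negative term in optimistic regret bounds [RS13, SALS15]. The predictions we use come from the conceptual prox and clairvoyant methods [Nem04, PSS22, FKLL22]. Our reductions use players who bet on the errors of others, a device familiar from [DGP09, BCI+10].

## 2 Preliminaries

**Notation and conventions.** We write $[p]=\{1,\dots,p\}$, $\Delta(P)$ for the simplex over a finite set $P$, and $\Pi$ for Euclidean projection. Norms without a subscript are Euclidean. All distributions have finite support, and $\epsilon\in(0,1]$.

### 2.1 Concave Games

Player $i\in[p]$ has a compact convex strategy set $\mathcal X_i$ and a continuous utility $u_i:\mathcal X\to[0,1]$, where $\mathcal X=\prod_j\mathcal X_j$. The utility $u_i$ is concave in $x_i$. The *regret* of $i$ under a distribution $\mu$ on $\mathcal X$ is
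$$\mathrm{Reg}_i(\mu)=\max_{z\in\mathcal X_i}\mathbb E_{x\sim\mu}\big[u_i(z,x_{-i})-u_i(x)\big].$$
A *$\delta$-strong CCE* is a distribution under which all regrets are at most $-\delta$. An *$\epsilon$-NE* is a point mass under which all regrets are at most $\epsilon$.

For computational statements, each $\mathcal X_i$ is a rational polytope given by inequalities, without loss of generality full-dimensional. At any rational $x$, we can compute in polynomial time the value $u_i(x)$ and a supergradient of $u_i(\cdot,x_{-i})$ at $x_i$. This supergradient has norm at most $B$, where $B$ is given in binary. The model includes normal-form games, where $x_i$ is a mixed strategy, and perfect-recall extensive-form games in sequence form.

### 2.2 Split Equilibria

**Definition 2.1** (Split equilibrium). For $\delta>0$, a distribution $\mu$ is an *$(\epsilon,\delta)$-split equilibrium* if each player $i$ is either

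- a *member*: $\mathrm{Reg}_i(\mu)\le-\delta$; or
- an *outsider*: $x_i$ is constant on the support of $\mu$, and $\mathrm{Reg}_i(\mu)\le\epsilon$.

In a normal-form game, the action of an outsider is thus independent of all other actions. Every NE qualifies, so the issue is computation rather than existence.

**Observation 2.2.** *The utility of every member depends on the strategy of some other member.*

Otherwise $u_i(\cdot,x_{-i})$ would be the same function throughout the support, which gives $\mathrm{Reg}_i(\mu)\ge0$. In particular, for $p=2$ a split equilibrium is an $\epsilon$-NE or a $\delta$-strong CCE.

### 2.3 Optimistic Gradient Descent

For the learning result only, we assume that $F=(\nabla_{x_i}u_i)_{i\in[p]}$ is $L$-Lipschitz with $L\ge1$. We also assume that each $\mathcal X_i$ has diameter at most $1$, that $\|F_i\|\le1$, and that $|u_i(x)-u_i(x')|\le\sum_j\|x_j-x_j'\|$. Any game with Lipschitz utilities and gradients can be rescaled to this form.

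Given predictions $m^{(t)}$ and any starting point $\hat x^{(0)}\in\mathcal X$, *optimistic gradient descent* (OGD) with $\eta=1/(2L)$ is
$$x^{(t)}=\Pi_{\mathcal X}\big(\hat x^{(t-1)}+\eta m^{(t)}\big),\qquad \hat x^{(t)}=\Pi_{\mathcal X}\big(\hat x^{(t-1)}+\eta F(x^{(t)})\big).$$
The predictions are *$\zeta$-accurate* if $\|m^{(t)}-F(x^{(t)})\|\le\zeta$ for all $t$.

Such predictions can be produced by uncoupled play [PSS22, FKLL22]. The players iterate $w_{k+1}=\Pi_{\mathcal X}(\hat x^{(t-1)}+\eta F(w_k))$, each using only her own gradient. This map is a $\frac12$-contraction, so $m^{(t)}=F(w_k)$ has error at most $L\sqrt p\,2^{-k}$. Each step therefore costs $O(\log(pL/\zeta))$ auxiliary rounds, which are not included in empirical distributions.

## 3 Main Results

We state the results and outline the arguments here. Complete proofs are in Appendix A.

The dual of the search for a strong CCE assigns each player a weight $\lambda_i$ and a strategy $x_i$. It says little about players whose weights are tiny. The first lemma separates those players from the rest.

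**Lemma 3.1** (Heavy players). *Let $\emptyset\neq P\subseteq[p]$ and $\lambda\in\Delta(P)$. One can efficiently find a nonempty $H\subseteq P$ such that, with $\underline\lambda=\min_{i\in H}\lambda_i$,*
$$\sum_{j\in P\setminus H}\lambda_j\le\frac\epsilon4\underline\lambda\qquad\text{and}\qquad\frac\epsilon4\underline\lambda\ge\Big(\frac\epsilon5\Big)^p.$$

**Theorem 3.2** (Algorithm). *For every fixed $p$, an $(\epsilon,(\epsilon/10)^p)$-split equilibrium of a $p$-player concave game can be computed in time polynomial in the encoding lengths of the game and of $\epsilon$.*

*Sketch of proof.* We run the ellipsoid method over weights and strategies. At each query we freeze the heavy players and recursively solve the game among the light ones. If every heavy player is content, we are done. Otherwise one heavy player deviates. The other heavy players still play their dual strategies, so they contribute exactly zero to the weighted regret against those strategies. The light players weigh too little to offset the deviator's gain, and we obtain a strict cut. Polynomially many such cuts combine into a strong CCE. ∎

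For the lower bound we use the following consequence of [DFHM22].

**Lemma 3.3.** *The following problem is PPAD-hard. Given an explicit piecewise linear map $\Phi:\mathbb R^n\to[-1,1]^n$ that is $4$-Lipschitz in $\ell_\infty$, find $v$ with $\|\Phi(v)-v\|_\infty\le\frac12$.*

**Theorem 3.4** (Matching hardness). *Let $p\ge2$, $0<\epsilon\le1/60$ and $\delta>\epsilon(60\epsilon)^{p-1}$. Computing an $(\epsilon,\delta)$-split equilibrium of a $p$-player concave game is PPAD-hard. This holds even when the players interact along a path, and each utility is linear in the player's own strategy with a Lipschitz gradient.*

Here $\epsilon$ may be a rational constant or may shrink with the instance. Hence an exponent below $p$ remains hard even if one allows losses polynomial in the dimension.

*Sketch of proof.* Player $i+1$ proposes a fixed point of $\Phi$, written at a scale of roughly $\epsilon^i$, and player $i$ bets on its error. Suppose that player $i$ is precise at that scale. If player $i+1$ is an outsider, her proposal must be correct. If she is a member, she gains only about $\epsilon^{i+1}$ from this interaction, so she is precise at the next scale. The last player gains too little to be a member. ∎

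These games are nonlinear in the *other* players' strategies. In normal form we use two precise players to control each new one, which turns the path into a binary tree.

**Theorem 3.5** (Normal-form games). *Fix $p\ge3$ and $\gamma\in(0,1)$. In explicit $p$-player normal-form games, computing an $(\epsilon,\epsilon^{\lfloor\log_2(p+1)\rfloor-\gamma})$-split equilibrium is PPAD-hard for some $\epsilon$ that is inverse polynomial in the number of actions.*

We turn to learning. On a time interval, a player who moves a lot has negative regret, and a player who barely moves can be frozen. The difficulty lies with the players in between. We show that, at a typical time, each player is in between on at most one of $p+1$ well-separated time scales. Some scale is therefore free of such players.

**Theorem 3.6** (Learning). *Under the assumptions of Section 2.3, let $N=\lceil\max\{2L,48p^5\}/\epsilon\rceil$ and $\delta=N^{-5^p}$. Run OGD with $\frac{\delta}{6p}$-accurate predictions for $T$ steps, where $T$ is a multiple of $1/\delta$. Then at least $(1-\epsilon)T$ steps are covered by disjoint intervals $I$, with $N\le|I|\le1/\delta$, that have the following property.*

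*The uniform distribution on $(x^{(t)})_{t\in I}$ becomes an $(\epsilon,1/|I|)$-split equilibrium when the strategies of the outsiders are rounded to constants. The rounding moves no strategy by more than $1/(2p|I|)$.*

Finally, we return to the original alternative. A game *respects* a loopless directed graph $G$ on $[p]$ if each $u_i$ depends only on $x_i$ and on those $x_j$ with $j\to i$.

**Corollary 3.7** (Interaction graphs). *Fix $G$, and consider finding an $\epsilon$-NE or a $\delta$-strong CCE in concave games that respect $G$. If $G$ is acyclic or is a directed $p$-cycle, this takes polynomial time for $\delta=(\epsilon/10)^p$. For every other $G$, it is PPAD-hard for $\epsilon=1/(4p)$ and every $\delta>0$.*

## 4 An Illustrative Example

One cannot obtain a split equilibrium by taking a CCE and dismissing the players who do not gain. Let players 1 and 2 each choose a bit. Player 1 has constant utility, and player 2 earns $1$ if the bits match and $0$ otherwise. Player 3 chooses between a sure payoff of $3/4$ and a bet that pays $1$ if the bits match.

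Recommending a common uniform bit together with the bet is a CCE, with regrets $(0,-\frac12,0)$. Player 1 gains nothing, so replace her recommendation by an independent uniform bit. Now player 2 gains nothing either, and player 3 has regret $1/4$.

If instead player 1 also earns $1$ from a match, the original distribution is a split equilibrium of strength $1/2$. Players 1 and 2 are members, and player 3 is an outsider who best responds exactly.

## 5 Discussion and Open Problems

For any fixed number of players, restricting the mediator to those who strictly gain preserves tractability. In concave games, each additional player costs a factor $\Theta(\epsilon)$ in the gain that can be guaranteed. Several questions remain.

- What is the optimal exponent in normal-form games? Our bounds are $\lfloor\log_2(p+1)\rfloor$ and $p$.
- Can natural uncoupled dynamics attain strength $\Theta(\epsilon)^p$? Does Theorem 3.6 hold when the prediction is simply the previous gradient?
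- Our recursion has depth up to $p$. In general concave games, can some positive strength be achieved in time polynomial in $p$?

## A Omitted Proofs

### A.1 The Algorithm

**Proof of Lemma 3.1.** Sort the weights as $\lambda_1\ge\dots\ge\lambda_r$. Put $\Lambda_j=\sum_{i>j}\lambda_i$, $\kappa=\epsilon/4$ and $\theta=\kappa/(1+\kappa)\ge\epsilon/5$. Let $h\ge1$ be the least index with $\Lambda_h\le\kappa\lambda_h$, which exists because $\Lambda_r=0$. Take $H=[h]$. This gives the first inequality.

For $1\le j<h$ we have $\Lambda_{j-1}=\lambda_j+\Lambda_j<\Lambda_j/\theta$. Since $\Lambda_0=1$, it follows that $\Lambda_{h-1}\ge\theta^{h-1}$. Also $\Lambda_{h-1}\le(1+\kappa)\lambda_h$. Hence $\kappa\lambda_h\ge\theta\Lambda_{h-1}\ge\theta^h\ge(\epsilon/5)^p$. ∎

We need a standard certificate form of the ellipsoid method (cf. [NOR10]).

**Lemma A.1.** *Let $K\subset\mathbb R^D$ be a full-dimensional rational polytope, and let $0<\delta<1\le\Gamma$. Suppose that an oracle, given a rational $z\in K$, either halts the computation or returns a rational affine function $f$ with $f(z)\le-2\delta$ and $|f|\le\Gamma$ on $K$. In oracle-polynomial time, we can either make the oracle halt or find a convex combination of returned functions with $\sum_t\alpha_tf_t\le-\delta$ on $K$.*

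*Proof.* We use the rounded central-cut ellipsoid method [GLS93, Theorem 3.2.1], starting from a ball that contains $K$. It maintains an ellipsoid containing every point of the ball that has not been cut off. It reduces the volume below any $V>0$ in time polynomial in the input size and $\log(1/V)$.

If the center $z$ lies outside $K$, cut with a violated inequality of $K$. Otherwise call the oracle and keep $\{z':f(z')\ge f(z)\}$. If $f$ is constant, it is already the required combination. Put $\omega=\delta/(2\Gamma)$, and stop once the volume is below $\omega^D$ times a lower bound on $\mathrm{vol}(K)$ of polynomial encoding length.

Suppose that some $z^*\in K$ had $f_t(z^*)>-\delta$ for all $t$. Then every $f_t$ would exceed $-2\delta$ on $z^*+\omega(K-z^*)\subseteq K$. This set would never be cut, although its volume is $\omega^D\mathrm{vol}(K)$. Hence $\max_K\min_tf_t\le-\delta$. By the minimax theorem the weights $\alpha$ exist, and linear programming finds them. ∎

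**Proof of Theorem 3.2.** Let $\delta=(\epsilon/10)^p$, so that $2\delta\le(\epsilon/5)^p$. We define a procedure $\mathrm{Solve}(P)$, which is given fixed strategies for the players outside $P$. It returns a distribution in which those players use the given strategies and every player in $P$ is a member or an outsider. The call $\mathrm{Solve}([p])$ then proves the theorem.

If $P=\emptyset$, return the point mass. Otherwise apply Lemma A.1 to
$$K=\{(\lambda,y):\lambda\in\Delta(P),\ y_i\in\lambda_i\mathcal X_i\text{ for all }i\in P\}.$$
This is a rational polytope, and it is full-dimensional after one coordinate of $\lambda$ is eliminated.

*The oracle.* Given $(\lambda,y)$, set $x_i=y_i/\lambda_i$, or let $x_i$ be a fixed vertex of $\mathcal X_i$ if $\lambda_i=0$. Take $H$ from Lemma 3.1, fix each $i\in H$ at $x_i$, and compute $\nu=\mathrm{Solve}(P\setminus H)$. For each $i\in H$, use the ellipsoid method for concave maximization to find $x_i'\in\mathcal X_i$ with
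$$G_i:=\mathbb E_{a\sim\nu}\big[u_i(x_i',a_{-i})-u_i(a)\big]\ge\mathrm{Reg}_i(\nu)-\epsilon/2.$$
If $G_i\le\epsilon/2$ for all $i\in H$, halt and return $\nu$. The players in $H$ are then outsiders, and those in $P\setminus H$ are covered by induction.

Otherwise choose $i\in H$ with $G_i>\epsilon/2$, and obtain $\nu'$ from $\nu$ by replacing $x_i$ with $x_i'$. For $j\in P$, define the concave function
$$\psi_j(z)=\mathbb E_{a\sim\nu'}\big[u_j(z,a_{-j})-u_j(a)\big].$$
Let $g_j$ be a supergradient of $\psi_j$ at $x_j$ with $\|g_j\|\le B$. The oracle returns the affine function
$$f(\lambda',y')=\sum_{j\in P}\Big(\lambda_j'\psi_j(x_j)+\langle g_j,\,y_j'-\lambda_j'x_j\rangle\Big).$$
On $K$ we have $|f|\le1+B\max_j\mathrm{diam}(\mathcal X_j)$. Moreover, $\psi_i(x_i)=-G_i$, while $\psi_j(x_j)=0$ for $j\in H\setminus\{i\}$ and $\psi_j(x_j)\le1$ for $j\in P\setminus H$. By Lemma 3.1,
$$f(\lambda,y)=\sum_{j\in P}\lambda_j\psi_j(x_j)\le-\frac\epsilon2\underline\lambda+\frac\epsilon4\underline\lambda\le-2\delta.$$

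*The output if the oracle never halts.* Take $\alpha$ from Lemma A.1 and return $\mu=\sum_t\alpha_t\nu_t'$. Fix $j\in P$ and $z\in\mathcal X_j$, and consider the point of $K$ with $\lambda_j'=1$ and $y_j'=z$. By concavity, each $f_t$ at this point is at least the corresponding $\psi_j(z)$. Averaging gives $\mathbb E_\mu[u_j(z,a_{-j})-u_j(a)]\le-\delta$. So every player in $P$ is a member.

*Running time.* Each call makes polynomially many recursive calls, and does work polynomial in the sizes of its input and of their outputs. The recursion has depth at most $p$. For fixed $p$, the total time is polynomial. ∎

### A.2 The Matching Lower Bound

**Proof of Lemma 3.3.** In the Pure-Circuit problem, each of $n$ nodes is the output of exactly one gate. We must assign values in $\{0,1,\bot\}$ to the nodes subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
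- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and if the input lies in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [DFHM22, Theorem 2.1].

Let $\mathrm{cl}$ denote truncation to $[-1,1]$. For a NOR gate with inputs $a,b$ and output $c$, put $\Phi_c(v)=\mathrm{cl}(-2\max\{v_a,v_b\})$. For a PURIFY gate with input $a$ and outputs $b,c$, put $\Phi_b(v)=\mathrm{cl}(4v_a+1)$ and $\Phi_c(v)=\mathrm{cl}(4v_a-1)$.

Suppose that $\|\Phi(v)-v\|_\infty\le\frac12$. Read $v_a\ge\frac12$ as $1$, $v_a\le-\frac12$ as $0$, and anything else as $\bot$. A node with $\Phi_a(v)=1$ is then read as $1$, and a node with $\Phi_a(v)=-1$ as $0$. The NOR rule and the copying rule for PURIFY follow directly. Finally, at a PURIFY gate, $v_a\ge0$ gives $\Phi_b(v)=1$ and $v_a\le0$ gives $\Phi_c(v)=-1$. ∎

Both reductions below use the following accounting. Suppose that a player's strategy has two components, and that her utility is a sum of two terms, each involving only one of her components. Then her regret is the sum of the two component regrets. If she is an outsider, both component regrets are nonnegative, so each is at most her total regret.

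**Proof of Theorem 3.4.** Put $\bar\epsilon=3\epsilon\le1/20$, and define
$$s_i=\bar\epsilon(20\bar\epsilon)^{i-1}\le\bar\epsilon,\qquad\sigma_i=4s_i.$$
Each player $i\ge2$ chooses $x_i\in[-1,1]^n$. Each player $i\le p-1$ chooses $y_i$ in the unit $\ell_1$-ball, represented as the linear image of a simplex. The utilities are
$$U_i=4\bar\epsilon\,\langle x_i,y_{i-1}\rangle+\big\langle\sigma_i\Phi(x_{i+1}/\sigma_i)-x_{i+1},\,y_i\big\rangle,$$
where the first term is omitted for $i=1$ and the second for $i=p$. The map $x\mapsto\sigma_i\Phi(x/\sigma_i)-x$ is $5$-Lipschitz in $\ell_\infty$ at every scale, so the gradients are Lipschitz uniformly in $\epsilon$ and $p$.

Since $|U_i|\le1+8\bar\epsilon<3/2$, we can set $u_i=\frac12+U_i/3\in[0,1]$. In the units of $U$, we are given an $(\bar\epsilon,3\delta)$-split equilibrium, and $3\delta>s_p$. Let $R_i^x$ and $R_i^y$ be the component regrets, with $R_1^x=R_p^y=0$. Call player $i<p$ *precise* if $R_i^y\le s_i$. Player 1 is precise, whether she is a member or an outsider.

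Let $i$ be precise. Her deviation to $y_i=0$ shows that
$$\mathbb E\langle x_{i+1},y_i\rangle\le\sigma_i+s_i=5s_i.\tag{1}$$

*Case 1: player $i+1$ is a member.* By (1), her deviation to $x_{i+1}=0$ gives $R_{i+1}^x\ge-20\bar\epsilon s_i=-s_{i+1}$. Her total regret is at most $-3\delta$, so
$$R_{i+1}^y\le s_{i+1}-3\delta.$$
For $i+1=p$ this contradicts $R_p^y=0$. Hence $i+1<p$, and player $i+1$ is precise.

*Case 2: player $i+1$ is an outsider.* Let $x$ be her constant value of $x_{i+1}$, and let $\bar y=\mathbb E y_i$. Then
$$4\bar\epsilon\big(\|\bar y\|_1-\langle x,\bar y\rangle\big)=R_{i+1}^x\le\bar\epsilon.$$
Together with (1), this gives $\|\bar y\|_1\le\frac14+5s_i\le\frac12$. Put $d=\sigma_i\Phi(x/\sigma_i)-x$. Then
$$s_i\ge R_i^y=\|d\|_\infty-\langle d,\bar y\rangle\ge\tfrac12\|d\|_\infty.$$
So $\|d\|_\infty\le\sigma_i/2$, and $v=x/\sigma_i$ solves the problem of Lemma 3.3.

Starting from $i=1$, Case 1 cannot persist up to $i=p-1$. Thus Case 2 occurs for some precise player, and the solution can be read off in polynomial time. ∎

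### A.3 Normal-Form Games

**Proof of Theorem 3.5.** By [CDT09] and the standard symmetrization of bimatrix games, there is an integer $c\ge1$ for which the following is PPAD-hard. Given $C\in[0,1]^{n\times n}$, find $q\in\Delta([n])$ with
$$\max_i(Cq)_i-q^\top Cq\le n^{-c}.\tag{2}$$
Let $k=\lfloor\log_2(p+1)\rfloor-1\ge1$, fix an integer $J>k/\gamma$, and put
$$Q=400n^{c+5},\qquad\bar\epsilon=(2Q^3)^{-J},\qquad s_j=\bar\epsilon\,(2Q^3\bar\epsilon)^j\le\bar\epsilon.$$

*The game.* Place $2^{k+1}-1\le p$ players on a complete binary tree of height $k$, with leaves at height $0$. Any remaining players have constant utility. Each internal node plays a three-player gadget with her children. A player's action consists of a *lower* component for the gadget with her children and an *upper* component for the gadget with her parent. Her payoffs from the two gadgets add up. Leaves have no lower component, and the root has no upper component.

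Consider a node $M$ of height $j\ge1$, with children $A$ and $W$. Set $s=s_{j-1}$, $\sigma=Qs\le1/Q$ and $\tau=Q^2s\le1$. In this gadget:

- $M$ chooses from $[n]$. We write $\xi$ for her mixed strategy and put $x=\xi-\frac1n\mathbf 1$.
- $A$ chooses $a\in\{1,\dots,n\}\cup\{1',\dots,n'\}$.
- $W$ chooses $w\in\{0,1\}$.

Put $b(i)=e_i$, $b(i')=Ce_i$ and $g=-\langle x,b(a)\rangle\in[-1,1]$. The payoffs are
$$M:\ Q\bar\epsilon(1-w)g,\qquad W:\ w(g-\tau),\qquad A:\ \begin{cases}x_i&\text{if }a=i,\\ \sigma-x_i/(2n)&\text{if }a=i'.\end{cases}$$
These are affine in $\xi$, so they define a normal-form game of polynomial size with payoffs in $[-3,3]$.

Rescale the payoffs to $[0,1]$, and take $\epsilon=\bar\epsilon/6$. In the original units, an $(\epsilon,\epsilon^{k+1-\gamma})$-split equilibrium has accuracy $\bar\epsilon$ and strength at least $6^{-k}\bar\epsilon^{\,k+1-\gamma}$. For large $n$, this strength exceeds $s_k=\bar\epsilon^{\,k+1-k/J}$. Fix such an equilibrium, and call a non-root node of height $j$ *precise* if her upper regret is at most $s_j$. All leaves are precise.

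*Step 1: some outsider has two precise children.* Suppose that the children of $M$ are precise. The deviation of $W$ to $w=1$ gives $\mathbb E[(1-w)g]\le\tau+s\le2Q^2s$. The uniform strategy earns $M$ zero in this gadget. Hence her lower regret is at least $-2Q^3\bar\epsilon s=-s_j$.

If $M$ is a member, she is therefore not the root, and she is precise. By induction on the height, some internal node $M$ is an outsider with two precise children. We now work in her gadget, where $\xi$ is fixed and her action is independent of $(a,w)$.

*Step 2: $W$ rarely plays $1$.* Let $V$ be the best payoff available to $A$ against $\xi$, and let $\ell(a)\ge0$ be the shortfall of action $a$ from $V$. Thus $\mathbb E\ell\le s$. Put $m=\max_ix_i\ge0$. Then $V\ge m$, and the negative entries of $x$ sum to at least $-nm$. We claim that, for every $a$,
$$g\le-m+4n\big(\sigma+\ell(a)\big).\tag{3}$$
For $a=i$, we have $g=-x_i=\ell(i)-V\le\ell(i)-m$. For $a=i'$, the payoff of $A$ is at most $\sigma+m/2$, so $m\le2(\sigma+\ell(i'))$. Also $g+m\le(n+1)m\le2nm$. This proves (3).

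By (3), $\mathbb E[wg]\le4n(\sigma+s)\le8n\sigma$. The deviation of $W$ to $w=0$ now gives $\tau\,\mathbb Ew\le s+8n\sigma$. Hence $\mathbb Ew\le9n/Q$.

*Step 3: $M$ is nearly indifferent.* Let $y_i=\Pr[a=i]$, $z_i=\Pr[a=i']$ and $\bar b=\mathbb E\,b(a)=y+Cz$. The lower regret of $M$ is at most $\bar\epsilon$. So every $\xi'\in\Delta([n])$ satisfies $\mathbb E[(1-w)\langle\xi-\xi',b(a)\rangle]\le1/Q$. Since $|\langle\xi-\xi',b(a)\rangle|\le1$, Step 2 yields
$$\langle\xi-\xi',\bar b\rangle\le10n/Q.\tag{4}$$
For uniform $\xi'$, this reads $-\mathbb Eg\le10n/Q$. By (3), $m\le10n/Q+8n\sigma\le18n/Q$, so $\xi_i\ge1/n-nm\ge1/(2n)$ for all $i$.

Let $b_0=\min_i\bar b_i$, and apply (4) to a pure strategy attaining this minimum. With $\rho=20n^2/Q$, we get
$$b_0\le y_i+(Cz)_i\le b_0+\rho\qquad\text{for all }i.\tag{5}$$

*Step 4: complementarity.* Some index $i_0$ has $x_{i_0}\le0$. The action $i_0'$ shows that $V\ge\sigma$. Hence $\ell(i_0)\ge\sigma$, and $y_{i_0}\le s/\sigma\le\rho$. Moreover, for every $i$,
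$$\ell(i)+2n\,\ell(i')=(2n+1)V-2n\sigma\ge\sigma.$$
Multiplying by $\min\{y_i,z_i\}$ and using $\mathbb E\ell\le s$ gives $\min\{y_i,z_i\}\le2ns/\sigma\le\rho$. In particular, $\langle y,z\rangle\le n\rho$.

*Step 5: decoding.* Let $Z=\sum_iz_i$. By (5) at $i_0$, we have $b_0\le\rho+Z$, and so $y_i\le Z+2\rho$ for all $i$. Therefore $1\le(n+1)Z+2n\rho$. Since $2n\rho\le\frac12$, this gives $Z\ge1/(4n)$.

Put $q=z/Z$. By (5),
$$\max_i(Cz)_i-\langle q,Cz\rangle\le\rho+\langle q,y\rangle\le\rho+4n^2\rho\le5n^2\rho.$$
Dividing by $Z$ bounds the left side of (2) by $20n^3\rho=n^{-c}$. ∎

### A.4 Learning Dynamics

**Proof of Theorem 3.6.** Put $\zeta=\delta/(6p)$ and $d_i^{(t)}=\|\hat x_i^{(t)}-\hat x_i^{(t-1)}\|$. For an interval $I$, let $v_i(I)$ be the average of $(d_i^{(t)})^2$ over $t\in I$.

*Regret on an interval.* Projections are nonexpansive, so $\|x_i^{(t)}-\hat x_i^{(t)}\|\le\zeta$. For $z\in\mathcal X_i$, concavity and the optimality condition of the projection give
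$$\begin{aligned}u_i(z,x_{-i}^{(t)})-u_i(x^{(t)})&\le\zeta+\langle F_i(x^{(t)}),z-\hat x_i^{(t)}\rangle\\&\le\zeta+\tfrac1\eta\langle\hat x_i^{(t)}-\hat x_i^{(t-1)},z-\hat x_i^{(t)}\rangle\\&=\zeta+L\Big(\|z-\hat x_i^{(t-1)}\|^2-\|z-\hat x_i^{(t)}\|^2-(d_i^{(t)})^2\Big).\end{aligned}$$
Telescoping shows that the uniform distribution $\mu_I$ on $(x^{(t)})_{t\in I}$ satisfies
$$\mathrm{Reg}_i(\mu_I)\le\zeta+L\big(1/|I|-v_i(I)\big).\tag{6}$$

*Good intervals.* Call player $i$ *fast* on $I$ if $v_i(I)\ge3/|I|$, *slow* if $v_i(I)\le1/(16p^2|I|^4)$, and *undecided* otherwise. Call $I$ *good* if nobody is undecided on it.

Let $I$ be good, with $N\le|I|\le1/\delta$, and let $t_0$ be its first step. For each slow player $i$, replace every $x_i^{(t)}$ by $\hat x_i^{(t_0)}$. By Cauchy–Schwarz, this moves her strategy by at most
$$|I|\sqrt{v_i(I)}+\zeta\le\frac1{4p|I|}+\frac1{6p|I|}=\frac5{12p|I|}.$$
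Each regret therefore changes by at most $5/(6|I|)$. By (6), the new regret of any player $i$ is at most $(L+1)/|I|-Lv_i(I)$. For a fast player, this is at most $(1-2L)/|I|\le-1/|I|$. For a slow player, it is at most $2L/N\le\epsilon$. So the rounded distribution is an $(\epsilon,1/|I|)$-split equilibrium.

*Most steps lie in a good interval.* For $k=0,\dots,p$, partition $[T]$ into consecutive blocks of length $N_k=N^{5^k}$. These partitions are nested. Choose $t\in[T]$ uniformly, and let $I_k$ be its block of length $N_k$. If none of $I_0,\dots,I_p$ is good, then by the pigeonhole principle some player $i$ is undecided on two of them, say on $I_j$ and $I_k$ with $j<k$.

Fix $i$, $j$ and $k$. Conditioned on $I_k$, the mean of $v_i(I_j)$ is $v_i(I_k)$. Markov's inequality gives
$$\Pr\Big[v_i(I_k)<\frac3{N_k}\ \text{ and }\ v_i(I_j)>\frac1{16p^2N_j^4}\Big]\le\frac{48p^2N_j^4}{N_k}\le\frac{48p^2}N.$$
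There are at most $p^3$ triples $(i,j,k)$. Hence $t$ lies in no good block with probability at most $48p^5/N\le\epsilon$. The maximal good blocks are disjoint, and they are the required intervals. ∎

### A.5 Interaction Graphs

**Proof of Corollary 3.7.** By Observation 2.2, every member has an in-neighbor who is a member. A nonempty set of members therefore contains a directed cycle. If $G$ is acyclic or is a directed $p$-cycle, either nobody or everybody is a member, and Theorem 3.2 applies.

Every other $G$ has a directed cycle of some length $k$ with $2\le k<p$, because adding an edge to a directed $p$-cycle creates a shorter cycle. Label this cycle $1\to2\to\dots\to k\to1$. Give its players the strategy set $[-1,1]^n$ and the utilities
$$u_1=1-\tfrac12\|x_1-\Phi(x_k)\|_\infty,\qquad u_i=1-\tfrac12\|x_i-x_{i-1}\|_\infty\quad(2\le i\le k).$$
The remaining players have constant utility, so no $\delta$-strong CCE exists. In an $\epsilon$-NE, each of the $k$ norms is at most $2\epsilon$. Hence $\|x_k-\Phi(x_k)\|_\infty\le2k\epsilon\le\frac12$, and Lemma 3.3 completes the proof. ∎
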